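# Bayesian error bars for quantum state tomography without Laplace expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the likelihood of a tomography experiment is sharply peaked, the Bayesian mean of an observable is close to its maximum-likelihood (MaxLike) value. Its Bayesian variance is given by a Fisher information corrected for the curvature of the set of density operators. Six et al. stated these expansions, and Six and Rouchon justified them for estimates of any rank by expanding Laplace integrals at the boundary of the state space. We give a short and self-contained proof with the same error terms. It rests on one exact integration-by-parts identity along the back-action of a weak measurement. This motion preserves the state space, so no boundary term appears and all ranks are treated together. No local chart, Morse lemma or Gaussian integral is needed. The formula is checked on an exactly solvable qubit example.

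## Introduction

Quantum state tomography turns measurement data into a likelihood function on the convex set $\mathcal D$ of $d\times d$ density operators, $d\ge2$. Up to a constant factor, write this function as $e^{\Omega f(\rho)}$, where $\Omega$ measures the amount of data. For a prior probability density $\mathbb P_0$, the Bayesian average of a function $g$ is

$$
\mathbb E[g]=\frac{\int_{\mathcal D} g(\rho)\,e^{\Omega f(\rho)}\,\mathbb P_0(\rho)\,d\rho}{\int_{\mathcal D} e^{\Omega f(\rho)}\,\mathbb P_0(\rho)\,d\rho},
\tag{1}
$$

with $d\rho$ the Euclidean volume on Hermitian matrices of trace one. Such integrals are costly to compute, whereas the maximizer $\rho_{ML}$ of $f$ is given by convex optimization. The main result of Six, Campagne-Ibarcq, Dotsenko, Sarlette, Huard and Rouchon [1] expresses the Bayesian mean and variance of any observable through $\rho_{ML}$ and two derivatives of $f$. The errors are $O(\Omega^{-1})$ and $O(\Omega^{-2})$ respectively.

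The difficulty is that $\rho_{ML}$ often lies on the boundary of $\mathcal D$, which is not smooth at ranks below $d-1$. Reference [1] treats rank $d$, outlines rank $d-1$ and postpones the others. The general case is due to Six and Rouchon [2, Theorem 3]. They first expand two model integrals, one around an interior point and one on a half-space with a power weight, by the Morse lemma and repeated integrations by parts. They then reduce (1) to these models. Other boundary problems have been studied by rescaling tangent and normal directions at different rates. This leads to the Bernstein–von Mises theorems of Bochkina and Green [3] and of Brunel [4], and to Ievlev's Laplace calculus in adapted charts [5].

We show here that neither integral in (1) has to be expanded. We use instead Stein's identity, that is, integration by parts against the posterior law. Dehaene and Barthelmé [6] estimated posterior moments in this way for strongly log-concave densities on the real line, where there is no boundary. A related identity on positive matrices is classical for the Wishart law [7]. On $\mathcal D$, we integrate along the vector fields

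$$
V(\rho)=L\rho+\rho L^\dagger-\operatorname{Tr}(L\rho+\rho L^\dagger)\,\rho .
\tag{2}
$$

They are the measurement terms of diffusive stochastic master equations [8], and they generate the well-known action of invertible matrices on states [9]. The key observation is that, for a suitable $L$, the fluctuation of any given observable equals the derivative of $-f$ along $V$, up to an error bounded by a multiple of $f(\rho_{ML})-f(\rho)$. Two choices of test function then give the mean and the variance.

The next section recalls the likelihood function and states the expansions. The one after it specializes them to a qubit. The complete proof is in the appendix and uses only multivariable calculus and linear algebra.

## Tomography from measurement records

### Likelihood function and adjoint states

In the model of [1], the outcome $y$ at time $t$ is described by a completely positive map $\boldsymbol K_{y,t}$, which includes imperfections and decoherence. In the state $\rho$, this outcome has probability $\operatorname{Tr}\boldsymbol K_{y,t}(\rho)$, and the next state is $\boldsymbol K_{y,t}(\rho)$ divided by that probability. The normalizations telescope, so a record $(y_0,\dots,y_T)$ has probability

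$$
\operatorname{Tr}\big(\boldsymbol K_{y_T,T}\circ\dots\circ\boldsymbol K_{y_0,0}(\rho)\big)
=\operatorname{Tr}\big(\rho\;\boldsymbol K^*_{y_0,0}\circ\dots\circ\boldsymbol K^*_{y_T,T}(I)\big).
$$

The operator multiplying $\rho$ on the right is non-negative. Once normalized to trace one, it is the adjoint state $E$ of the record. Thus $N$ independent records lead to (1) with $\Omega=N$ and

$$
f(\rho)=\frac1N\sum_{n=1}^N\log\operatorname{Tr}\big(\rho E^{(n)}\big).
\tag{3}
$$

As in [1,2], the expansions refer to $\Omega\to\infty$ with $f$ fixed. We do not need the special form (3). Below, $f:\mathcal D\to[-\infty,\infty)$ is any function such that $e^f$ is continuous.

### Bayesian mean and variance

Derivatives are taken in the affine space of Hermitian matrices of trace one. We assume:

**(H1)** The maximum of $f$ on $\mathcal D$ is attained at a single point $\rho_{ML}$. Near this point, $f$ is $C^4$ and $\mathbb P_0$ is $C^2$. At this point, the Hessian of $f$ is negative definite and $\mathbb P_0>0$.

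Let $P$ be the orthogonal projector on the range of $\rho_{ML}$, let $Q=I-P$, and let $\rho_{ML}^+$ be the Moore–Penrose pseudo-inverse. From the gradient and Hessian of $f$ at $\rho_{ML}$ for the Frobenius product, define

$$
G=\operatorname{Tr}(\rho_{ML}\nabla f_{ML})\,I-\nabla f_{ML},
\qquad \boldsymbol F=-\nabla^2f_{ML}.
$$

For any $\rho\in\mathcal D$, the derivative of $f$ at $\rho_{ML}$ in the direction $\rho-\rho_{ML}$ is $-\operatorname{Tr}(G\rho)$, and it cannot be positive. Hence $G\ge0$. Since $\operatorname{Tr}(G\rho_{ML})=0$, we get

$$
G\rho_{ML}=0,\qquad G=QGQ\ge0 .
\tag{4}
$$

The second assumption is strict complementarity:

**(H2)** The kernel of $G$ equals the range of $\rho_{ML}$. Equivalently, $G\ge\gamma Q$ for some $\gamma>0$.

At full rank this is automatic. At rank $d-1$ it is the assumption of a non-zero gradient made in [1]. We show at the end of the appendix that, whatever the rank, the theorem fails whenever (H2) does.

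The tangent space at $\rho_{ML}$ to the states of the same rank is

$$
\mathcal T=\{B=B^\dagger:\ \operatorname{Tr}B=0,\ QBQ=0\}.
$$

The orthogonal projection of a Hermitian matrix $B$ on $\mathcal T$ is

$$
B_\parallel=B-\frac{\operatorname{Tr}(BP)}{\operatorname{Tr}P}\,P-QBQ .
$$

For $B\in\mathcal T$, set

$$
\boldsymbol R(B)=\boldsymbol F(B)_\parallel+GB\rho_{ML}^++\rho_{ML}^+BG .
\tag{5}
$$

By (4), the last two terms have only off-diagonal blocks with respect to $P$ and $Q$. Their sum therefore lies in $\mathcal T$, and $\boldsymbol R$ maps $\mathcal T$ to itself. It is invertible because, for $B\ne0$,

$$
\operatorname{Tr}\big(B\boldsymbol R(B)\big)=\operatorname{Tr}\big(B\boldsymbol F(B)\big)+2\operatorname{Tr}\big(GB\rho_{ML}^+B\big)>0 .
\tag{6}
$$

**Theorem.** *Assume (H1) and (H2), with $\rho_{ML}$ of any rank. For every Hermitian operator $A$, as $\Omega\to\infty$,*

$$
\mathbb E\big[\operatorname{Tr}(\rho A)\big]=\operatorname{Tr}(\rho_{ML}A)+O(\Omega^{-1}),
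\tag{7}
$$

$$
\mathbb E\big[\operatorname{Tr}^2\big((\rho-\rho_{ML})A\big)\big]
=\frac{\operatorname{Tr}\big(A_\parallel\,\boldsymbol R^{-1}(A_\parallel)\big)}{\Omega}+O(\Omega^{-2}).
\tag{8}
$$

The variance in (8) is centered at the MaxLike value, as in [1]. By (7), centering it at the Bayesian mean, as in [2], changes it only by $O(\Omega^{-2})$.

For the likelihood (3), the first term of (5) reads

$$
\boldsymbol F(B)_\parallel=\frac1N\sum_{n=1}^N\frac{\operatorname{Tr}\big(BE^{(n)}_\parallel\big)}{\operatorname{Tr}^2\big(\rho_{ML}E^{(n)}\big)}\,E^{(n)}_\parallel .
$$

Thus $\Omega\boldsymbol R$ is the super-operator of [1, Eq. (11)], with one correction. That equation prints a factor $\tfrac12$ before each of the last two terms of (5), and these factors must be removed. The qubit formula of [1] already has the correct normalization, as we now check.

## Specialization to a qubit

### Bloch-sphere form

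Write $\rho=(I+r\cdot\sigma)/2$ with $r=(x,y,z)$, and suppose that $\rho_{ML}$ is pure. The gradient of $f$ with respect to $r$ at the maximum is then $\mu\,r_{ML}$ for some $\mu\ge0$. We have $G=2\mu Q$ and $\rho_{ML}^+=P$, and (H2) means $\mu>0$.

The elements of $\mathcal T$ are $B=\xi\cdot\sigma/2$ with $\xi\perp r_{ML}$. The last two terms of (5) add up to $2\mu B$, and they contribute $\mu|\xi|^2$ to (6). This is exactly the boundary term in the $3\times3$ matrix given for a qubit in [1].

### Validation on a solvable example

Take a flat prior and $f=\log(1+z)$, which corresponds to $\Omega$ measurements of $\sigma_z$ all giving $+1$. The Hessian is degenerate here, a case covered by the last paragraph of the appendix. We have $\mu=\frac12$ and $\boldsymbol R(B)=B$, so (8) predicts $\mathbb E[x^2]=2/\Omega+O(\Omega^{-2})$.

This average can be computed exactly. The posterior density of $\tau=(1+z)/2$ is proportional to $\tau^{\Omega+1}(1-\tau)$. The mean of $x^2$ at fixed $\tau$ is $\tau(1-\tau)$. Therefore

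$$
\mathbb E[x^2]=\frac{2(\Omega+2)}{(\Omega+4)(\Omega+5)},
$$

in agreement with (8). Keeping the factors $\frac12$ would give $4/\Omega$.

## Concluding remarks

The MaxLike error bars of [1,2] follow from a convexity bound and an exact identity. The singularities of the boundary never have to be described, because the flow of (2) maps $\mathcal D$ onto itself. For the same reason, the smoothness required of $f$ and $\mathbb P_0$ depends neither on the dimension nor on the rank.

The last term of (6) is known in semidefinite programming as the curvature term of second-order optimality conditions [10]. Here it comes from linearizing the measurement back-action (2) at $\rho_{ML}$.

## Appendix: Integration by parts underlying (7) and (8)

Let $\|\cdot\|$ be the Frobenius norm, let $m=d^2-1$, and set

$$
X=\rho-\rho_{ML},\qquad u(\rho)=f(\rho_{ML})-f(\rho).
$$

By compactness and uniqueness of the maximum, $u$ has a positive lower bound on $\mathcal D$ outside any neighborhood of $\rho_{ML}$. So a bounded function that is $O(u)$ near $\rho_{ML}$ is $O(u)$ on all of $\mathcal D$. All constants are independent of $\Omega$.

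By (H1), we can fix a closed ball $U$ of trace-one Hermitian matrices, centered at $\rho_{ML}$, with two properties. On $U$, the function $u$ is $C^4$ with Hessian at least $2c>0$, and $\mathbb P_0$ is $C^2$ with $0<p\le\mathbb P_0\le p'$. Put $\mathcal C=\mathcal D\cap U$, and choose $\delta>0$ such that $u\ge\delta$ on $\mathcal D\setminus\mathcal C$.

### Size of the remainders

On $\mathcal C$, Taylor's formula gives

$$
u\ge\operatorname{Tr}(G\rho)+c\|X\|^2 .
\tag{A1}
$$

Moreover, $X-X_\parallel=Q\rho Q-\operatorname{Tr}(Q\rho)P/\operatorname{Tr}P$. As $Q\rho Q\ge0$, this matrix has norm at most $2\operatorname{Tr}(Q\rho)$, which is at most $2\operatorname{Tr}(G\rho)/\gamma$ by (H2). Hence, on $\mathcal D$,

$$
\|X\|^2+\|X-X_\parallel\|=O(u).
\tag{A2}
$$

We bound the moments of $u$ by the usual dilation argument for log-concave densities. Let $Z=\int_{\mathcal D}e^{-\Omega u}\mathbb P_0\,d\rho$. The map $\rho\mapsto(\rho+\rho_{ML})/2$ sends $\mathcal C$ into itself and has Jacobian $2^{-m}$. By convexity, it divides $u$ by at least two. Thus

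$$
\int_{\mathcal C}e^{-\Omega u/2}\,\mathbb P_0\,d\rho
\le p'\int_{\mathcal C}e^{-\Omega u((\rho+\rho_{ML})/2)}\,d\rho
\le 2^m\frac{p'}{p}\,Z .
$$

The same integral over $\mathcal D\setminus\mathcal C$ is at most $e^{-\Omega\delta/2}\le Z/q$, where $q>0$ is the prior probability of $\{u\le\delta/2\}$. So $\mathbb E[e^{\Omega u/2}]\le2^mp'/p+1/q$ for all $\Omega>0$, and consequently

$$
\mathbb E[u]=O(\Omega^{-1}),\qquad \mathbb E[u^2]=O(\Omega^{-2}).
\tag{A3}
$$

### An identity with no boundary term

For any complex matrix $L$, the map

$$
\Phi_t(\rho)=\frac{e^{tL}\rho\,e^{tL^\dagger}}{\operatorname{Tr}\big(e^{tL}\rho\,e^{tL^\dagger}\big)}
$$

is smooth near $\mathcal D$ and sends $\mathcal D$ onto itself, with inverse $\Phi_{-t}$. Its velocity at $t=0$ is the field $V$ of (2). For any $C^1$ function $w$, the change-of-variables formula shows that $\int_{\mathcal D}(w\circ\Phi_t)\det(D\Phi_t)\,d\rho$ does not depend on $t$. Differentiating at $t=0$ gives

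$$
\int_{\mathcal D}\operatorname{div}(wV)\,d\rho=0 .
$$

Let $\chi$ be a smooth function supported in the interior of $U$ and equal to $1$ near $\rho_{ML}$. Write $\partial$ for the derivative along the field $\chi V$, and define

$$
s=\partial u,\qquad b=\frac{\operatorname{div}(\mathbb P_0\,\chi V)}{\mathbb P_0},
$$

both extended by zero outside $U$. These functions do not depend on $\Omega$. The first is $C^3$ and the second is $C^1$. Taking $w=g\,\chi\,\mathbb P_0\,e^{-\Omega u}$ yields, for every $C^1$ function $g$,

$$
\Omega\,\mathbb E[g\,s]=\mathbb E[\partial g+g\,b].
\tag{A4}
$$

### Choice of the measurement operator

Given $A$, set $a=\operatorname{Tr}(AX)$ and choose

$$
B=\boldsymbol R^{-1}(A_\parallel),\qquad L=\big(I-\tfrac12P\big)B\rho_{ML}^+ .
$$

Then $L\rho_{ML}+\rho_{ML}L^\dagger=BP+PB-PBP=B-QBQ=B$. Since $\operatorname{Tr}B=0$, the field (2) becomes

$$
V=B+LX+XL^\dagger-\operatorname{Tr}(LX+XL^\dagger)\,\rho .
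$$

Near $\rho_{ML}$ we have $s=\operatorname{Tr}(V\nabla u)$. Here $\nabla u=G+\boldsymbol F(X)+O(\|X\|^2)$ up to a multiple of $I$, which does not contribute because $\operatorname{Tr}V=0$. From (4) and $QBQ=0$ we get

$$
\operatorname{Tr}(GB)=0,\qquad \operatorname{Tr}(G\rho)=\operatorname{Tr}(GX),\qquad GL=GB\rho_{ML}^+ .
$$

Expanding $\operatorname{Tr}(V\nabla u)$ and using the symmetry of $\boldsymbol F$, we obtain

$$
s=\operatorname{Tr}(SX)+O(\|X\|^2),\qquad S=\boldsymbol F(B)+GB\rho_{ML}^++\rho_{ML}^+BG .
$$

By (5), $S_\parallel=\boldsymbol R(B)=A_\parallel$, so $A-S$ is orthogonal to $\mathcal T$. Together with (A2), this gives

$$
a-s=\operatorname{Tr}\big((A-S)(X-X_\parallel)\big)+O(\|X\|^2)=O(u).
\tag{A5}
$$

Since $V(\rho_{ML})=B\in\mathcal T$, it also gives

$$
a=s=0,\qquad \partial a=\partial s=\operatorname{Tr}(A_\parallel B)\qquad\text{at }\rho_{ML}.
\tag{A6}
$$

### Mean and variance

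Take $g=1$ in (A4). As $b$ is bounded, $\mathbb E[s]=O(\Omega^{-1})$. By (A5) and (A3), $\mathbb E[a]=O(\Omega^{-1})$, which is (7). Since $A$ is arbitrary, $\mathbb E[X]=O(\Omega^{-1})$.

Now take $g=2a-s$, so that $a^2=g\,s+(a-s)^2$. By (A3), (A4) and (A5),

$$
\mathbb E[a^2]=\Omega^{-1}\,\mathbb E[\partial g+g\,b]+O(\Omega^{-2}).
$$

The function $\partial g$ is $C^2$. Also $g\,b=b(\rho_{ML})\,g+O(\|X\|^2)$, because $g(\rho_{ML})=0$ and $b$ is $C^1$. Taylor's formula and (A6) thus give, for some linear form $\ell$,

$$
\partial g+g\,b=\operatorname{Tr}(A_\parallel B)+\ell(X)+O(\|X\|^2).
$$

We have just seen that $\mathbb E[\ell(X)]=O(\Omega^{-1})$, and $\mathbb E[\|X\|^2]=O(\Omega^{-1})$ by (A2) and (A3). Hence $\mathbb E[a^2]=\operatorname{Tr}(A_\parallel B)/\Omega+O(\Omega^{-2})$. This is (8), and the theorem is proved. ∎

### Remarks on the hypotheses

The proof above does not use the following two remarks.

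*Condition (H2) is necessary.* Suppose that (H1) holds and (H2) fails. There is then a rank-one projector $\Pi$ with $G\Pi=\rho_{ML}\Pi=0$. Put $\varepsilon=\Omega^{-1/2}$, fix a small $\theta\in(0,\frac12]$, and consider the map

$$
\rho\mapsto\rho'=(1-\theta-\varepsilon)\rho_{ML}+\theta\rho+\varepsilon\Pi .
$$

For large $\Omega$, it sends $\mathcal C$ into $\mathcal C\cap\{\operatorname{Tr}(\rho\Pi)\ge\varepsilon\}$, with Jacobian $\theta^m$. By Taylor's formula and (A1), there is a constant $C$, independent of $\theta$, such that

$$
u(\rho')\le\theta\operatorname{Tr}(G\rho)+C\big(\theta^2\|X\|^2+\varepsilon^2\big)\le u(\rho)+C/\Omega
$$

as soon as $C\theta^2\le c$. So the posterior probability of $\{\operatorname{Tr}(\rho\Pi)\ge\varepsilon\}$ is at least $\theta^me^{-C}p/p'$ times that of $\mathcal C$. The latter tends to $1$ by (A3), whose proof does not use (H2). Thus $\mathbb E[\operatorname{Tr}(\rho\Pi)]$ is bounded below by a positive multiple of $\Omega^{-1/2}$, and (7) fails for $A=\Pi$.

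*The Hessian may be degenerate.* Under (H2), negative definiteness can be replaced by a weaker condition: $f$ is concave near $\rho_{ML}$, and $\operatorname{Tr}(X\boldsymbol F(X))>0$ for every non-zero traceless Hermitian $X=PXP$. Then (A1) holds with $c=0$, and only two points need to be checked again.

First, (6) remains true, because its last term vanishes only if $B=PBP$. Second, $\rho\ge\rho^2$ and (4) give $\operatorname{Tr}(G\rho)\ge\operatorname{Tr}(GX^2)$, so that near $\rho_{ML}$

$$
u\ge\operatorname{Tr}(GX^2)+\tfrac12\operatorname{Tr}\big(X\boldsymbol F(X)\big)+O(\|X\|^3).
$$

Both quadratic forms are non-negative, and the first vanishes only if $X=PXP$. Their sum is therefore positive definite, and $\|X\|^2=O(u)$ as before.

For the likelihood (3), the weaker condition follows from uniqueness of the maximum. Indeed, a traceless $X=PXP$ with $\operatorname{Tr}(X\boldsymbol F(X))=0$ is orthogonal to every $E^{(n)}$, so $\rho_{ML}+tX$ is also a maximizer for small $t$.
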